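\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{assu}{Assumption}
\newcommand{\rank}{\mathrm{Rank}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{How Many Transfer Functions Are Needed to Identify a Dynamic Network?}
\author{Claude}
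\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear dynamic networks with known topology and $m$ unknown modules of unrestricted order. Given that the transfer matrix from excited to measured vertices identifies the network, we ask how many of its entries are needed. For generic identifiability, understood as recovery by rational formulas, exactly $m$ entries suffice if all vertices are measured or all are excited, and vertex-disjoint paths select them. This can fail with a single unmeasured vertex, although $m$ entries and one weighted sum of entries always suffice. If every well-posed model must be identified, the worst case is much larger. It is of order $m^{4/3}$ when all vertices are excited and measured and algebraic loops are allowed. It is of order $m^2$ when all vertices are measured but only some are excited, even for acyclic networks with strictly proper modules. For circular networks, we characterise all sets of entries that identify the network.
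\end{abstract}

\section{Introduction}

A dynamic network describes a set of signals that are coupled through transfer functions, called modules \cite{vdh2013}. Some vertices are excited and some are measured, and the data determine a transfer matrix $T_{\cC,\cR}$ between the two sets. The network is \textit{identifiable} if this matrix determines the modules.

When all vertices are measured, or all are excited, identifiability is characterised by rank conditions \cite{weerts2018}. These have graph-based forms, both for almost all models \cite{hendrickx2019} and for all models \cite{waarde2020}, and they lead to methods for allocating signals \cite{cheng2022}. Partial excitation combined with partial measurement was introduced in \cite{bazanella2019}, and exact conditions are available for loops \cite{cheng2023,mapurunga2022}. For general topologies, a Jacobian test decides local identifiability \cite{legat2020}, which has recently been shown to be strictly weaker than generic identifiability \cite{hansson2026}.

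These conditions take the whole matrix $T_{\cC,\cR}$ as data. Cheng, Shi, Lestas and Van den Hof \cite{cheng2023} look at its entries one by one. They discard entries that follow from the others by arithmetic operations, and they require that at least $m$ entries remain, where $m$ is the number of modules. This suggests the opposite question: \textit{if a network is identifiable, can all but $m$ entries be discarded, and if not, how many must be kept?} Each entry is a single-input single-output transfer function. The answer is therefore the number of experiments needed when one actuator and one sensor are moved around the network.

The Jacobian test of \cite{legat2020} implies that $m$ suitable entries generically leave finitely many candidates. A two-module example in \cite{hma2026} shows that a poor choice leaves more than one. We are not aware of earlier results on the smallest number of entries that gives uniqueness, and we obtain the following.

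For generic identifiability, exactly $m$ entries suffice under full measurement or full excitation, for any topology (Theorem~\ref{thm:full}). In general, $m$ entries and one weighted sum of entries suffice, and so do $m(1+\log_2L)$ entries, where $L$ is the number of vertices (Theorem~\ref{thm:general}). The count $m+1$ is sharp: in a network with one unmeasured vertex, no $m$ linear combinations of entries are enough (Theorem~\ref{thm:counter}).

For identifiability of all well-posed models, we determine the worst case up to a constant factor. If all vertices are excited and measured, and algebraic loops are allowed, it is $\Theta(m^{4/3})$, and at most $20m$ for planar graphs (Theorem~\ref{thm:43}). If all vertices are measured but only some are excited, it is $\Theta(m^2)$ (Theorem~\ref{thm:square}). Finally, Theorem~\ref{thm:circle} extends the loop conditions of \cite{cheng2023,mapurunga2022} from submatrices to arbitrary sets of entries.

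Section~\ref{sec:pre} formulates the problem and Section~\ref{sec:existing} collects known facts. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:con} concludes.

\textit{Notation:} $A_{\cY,\cU}$ is the submatrix of $A$ with rows in $\cY$ and columns in $\cU$. The $k$-th unit vector is $e_k$, and $\mathbf 1$ is the all-ones vector. The field generated over $\RR$ by a family $F$ is $\RR(F)$.

\section{Preliminaries and Problem Setting}
\label{sec:pre}

\subsection{Graph Theory}

Let $\mathcal G=(\cV,\cE)$ be a directed graph without self-loops, with $L=|\cV|$ and $m=|\cE|\ge1$. The in-neighbours and out-neighbours of $j$ form the sets $\cN_j^-$ and $\cN_j^+$. We write $b_{\cU\to\cY}$ for the maximum number of vertex-disjoint paths from $\cU$ to $\cY$, where paths of length zero are allowed. The \textit{degeneracy} of $\mathcal G$ is the least $d$ such that every nonempty subgraph has a vertex with at most $d$ neighbours, directions being ignored. Planar graphs have $d\le5$.

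\subsection{Dynamic Network Model}

Omitting noise, the network is
\[
w(t)=G(q)w(t)+Rr(t),\qquad y(t)=Cw(t),
\]
where $q$ is the shift operator, and $R$ and $C$ select the excited vertices $\cR$ and the measured vertices $\cC$. Put $T=(I-G)^{-1}$.

\begin{assu}\label{as}
The model set $\mathcal M$ consists of all matrices $G$ over $\RR(q)$ such that
\begin{enumerate}
\item $G_{ji}\neq0$ exactly when $(i,j)\in\cE$;
\item $G$ and $T$ are proper and stable;
\item every principal minor of $I-G(\infty)$ is nonzero.
\end{enumerate}
\end{assu}

The third item is the well-posedness condition of \cite{weerts2018,waarde2020}. By Jacobi's identity for complementary minors, it makes all principal submatrices of both $I-G$ and $T$ invertible. Modules may have direct feedthrough and may be constant.

A \textit{pattern} is a set $\cP\subseteq\cR\times\cC$, and $T_\cP$ denotes the family of entries $T_{ji}$ with $(i,j)\in\cP$. For generic statements we follow \cite{cheng2023} and treat the modules as indeterminates. They generate a field $\KK$ over $\RR$, which contains the entries of $T$.

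\begin{defn}\label{def}
A pattern $\cP$ is \textbf{identifying} if any two models in $\mathcal M$ with the same $T_\cP$ are equal. It is \textbf{generically identifying} if $\RR(T_\cP)=\KK$, i.e., each module is a rational function of the entries $T_\cP$. The network is (generically) identifiable if $\cR\times\cC$ is (generically) identifying. The smallest sizes of an identifying and of a generically identifying pattern are denoted by $\mu$ and $\mu_{\rm g}$.
\end{defn}

When the degree $[\KK:\RR(T_\cP)]$ is finite, it equals the number of complex matrices $G$ that share a generic value of $T_\cP$. Thus the generic notion is uniqueness for almost all complex module values at one frequency, as in \cite{legat2020,hansson2026}. The rational formulas also recover every model in $\mathcal M$ at which their denominators are nonzero.

\section{Existing Results}
\label{sec:existing}

Both $\mu_{\rm g}$ and $\mu$ are at least $m$. For $\mu_{\rm g}$, this is the counting argument of \cite{cheng2023}: the field $\KK$ has transcendence degree $m$. For $\mu$, the constant models form a nonempty open subset of $\RR^m$, which has no continuous injection into $\RR^{m-1}$.

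The identity $T-I=GT$ gives, for every $\cU\subseteq\cV$,
\begin{equation}\label{eq:row}
(T-I)_{j,\cU}=G_{j,\cN_j^-}\,T_{\cN_j^-,\cU}.
\end{equation}
Hence $T_{\cV,\cR}$ determines the modules entering $j$ whenever $T_{\cN_j^-,\cR}$ has full row rank \cite{weerts2018}. Generic ranks can be read from the graph.

\begin{lem}[\cite{woude1991,hendrickx2019}]\label{lem:rank}
Over $\KK$, $\rank(T_{\cY,\cU})=b_{\cU\to\cY}$ for all $\cU,\cY\subseteq\cV$.
\end{lem}

Algebraic independence of $m$ entries does not make them identifying, as observed in \cite[Example~3]{hma2026}.

\begin{exam}\label{ex:two}
In a loop with two vertices, $T_{21}=G_{21}/(1-\phi)$ and $T_{12}=G_{12}/(1-\phi)$, where $\phi=G_{12}G_{21}$. These entries are algebraically independent, but they do not change when $(G_{21},G_{12})$ is replaced by $(-1/G_{12},-1/G_{21})$. In contrast, $T_{11}$ and $T_{21}$ determine both modules.
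\end{exam}

\section{Main Results}
\label{sec:main}

We treat generic identifiability first, then identifiability of all models, and finally circular networks.

\subsection{Generic Identifiability with Full Measurement}

Solving \eqref{eq:row} directly uses a square block of $T$ for each vertex, which may amount to far more than $m$ entries. We instead take the excitations in a fixed order, and keep an entry only if its excitation adds a disjoint path. Number the vertices so that $\cR=\{1,\dots,K\}$, put $\cR_t=\{1,\dots,t\}$, and define
\[
\cP^\star=\{(t,j)\in\cR\times\cV:\ b_{\cR_t\to\cN_j^-}>b_{\cR_{t-1}\to\cN_j^-}\}.
\]
This pattern is found by at most $KL$ maximum flow computations, and $|\cP^\star|=\sum_jb_{\cR\to\cN_j^-}\le m$.

\begin{thm}\label{thm:full}
Let $\cC=\cV$. The entries $T_{\cP^\star}$ are algebraically independent, and every entry of $T_{\cV,\cR}$ is a rational function of them. Consequently, every generically identifiable network with $\cC=\cV$ or $\cR=\cV$ has $\mu_{\rm g}=m$.
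\end{thm}

\begin{proof}
Let $\FF=\RR(T_{\cP^\star})$. Suppose that the first $t-1$ columns of $T$ have entries in $\FF$, where $t\le K$. Put $\cS=\{j:(t,j)\notin\cP^\star\}$. Consider the following linear system in $x\in\KK^L$ and $c_j\in\KK^{t-1}$, $j\in\cS$:
\begin{subequations}\label{eq:sys}
\begin{align}
x_j&=T_{jt}, && j\notin\cS,\label{eq:sysa}\\
x_{\cN_j^-}&=T_{\cN_j^-,\cR_{t-1}}c_j, && j\in\cS,\label{eq:sysb}\\
x_j-I_{jt}&=(T-I)_{j,\cR_{t-1}}c_j, && j\in\cS.\label{eq:sysc}
\end{align}
\end{subequations}
All its coefficients and constant terms lie in $\FF$.

There is a solution in which $x$ is column $t$ of $T$. Indeed, Lemma~\ref{lem:rank} and the definition of $\cS$ provide vectors $c_j$ satisfying \eqref{eq:sysb}. Multiplying by $G_{j,\cN_j^-}$ and using \eqref{eq:row} gives \eqref{eq:sysc}.

Conversely, \eqref{eq:sysb}, \eqref{eq:sysc} and \eqref{eq:row} show that every solution satisfies $x_j-I_{jt}=G_{j,\cN_j^-}x_{\cN_j^-}$ for $j\in\cS$. The difference $\delta$ between $x$ and column $t$ therefore vanishes outside $\cS$ and satisfies $(I-G)_{\cS,\cS}\delta_\cS=0$. Hence $\delta=0$.

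A linear system over $\FF$ that is solvable over $\KK$ is solvable over $\FF$. Thus column $t$ has entries in $\FF$, and induction gives $\RR(T_{\cV,\cR})=\FF$.

The transcendence degree of this field is the rank of the differential $\Delta\mapsto T\Delta T_{\cV,\cR}$, where $\Delta$ has the zero pattern of $G$. Since $T$ is invertible, the rank is $\sum_j\rank(T_{\cN_j^-,\cR})=|\cP^\star|$. This proves independence. If the network is generically identifiable, then $\FF=\KK$ and $|\cP^\star|=m$. The case $\cR=\cV$ follows by transposing $G$.
\end{proof}

\begin{exam}
Let $\cE=\{(1,2),(2,3),(3,1),(1,3)\}$, $\cR=\{1,2\}$ and $\cC=\cV$. The selected entries are $T_{11}$, $T_{21}$, $T_{31}$ and $T_{32}$. The first three give $G_{13}=(T_{11}-1)/T_{31}$ and $G_{21}=T_{21}/T_{11}$. The discarded entries are then $T_{12}=G_{13}T_{32}$ and $T_{22}=1+G_{21}T_{12}$, and \eqref{eq:row} gives $G_{31}$ and $G_{32}$.
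\end{exam}

\subsection{Generic Identifiability with Partial Excitation and Measurement}

For general $\cR$ and $\cC$, upper bounds follow from B\'ezout's theorem and the classical primitive element argument.

\begin{thm}\label{thm:general}
Every generically identifiable network satisfies $\mu_{\rm g}\le m(1+\log_2L)$. Moreover, it has a pattern $\cP$ of size $m$ such that, for almost all real vectors $a$ and $c$, the entries $T_\cP$ and the scalar $c^\top T_{\cC,\cR}\,a$ generate $\KK$.
\end{thm}

\begin{proof}
The entries of $T_{\cC,\cR}$ generate $\KK$, so they contain a transcendence basis $T_\cP$. Put $\FF=\RR(T_\cP)$. For a generic value $\tau$ of $T_\cP$, the points of the fibre are isolated solutions of the $m$ equations
\[
\mathrm{adj}(I-G)_{ji}=\tau_{ji}\det(I-G),\qquad (i,j)\in\cP,
\]
each of degree at most $L$. Hence $[\KK:\FF]\le L^m$. Adjoining an entry that is not yet in the field at least halves the degree, so at most $m\log_2L$ further entries are needed.

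The extension $\KK/\FF$ is finite and separable, so there are finitely many fields $\FF'$ with $\FF\subseteq\FF'\subsetneq\KK$. For each of them, the real matrices $W$ with $\sum W_{ji}T_{ji}\in\FF'$ form a proper subspace of $\RR^{\cC\times\cR}$. The matrix $ca^\top$ lies in this subspace only if $(c,a)$ is a zero of a fixed nonzero bilinear form. Almost all pairs avoid these finitely many zero sets.
\end{proof}

The additional scalar is itself a single-input single-output transfer function: one signal is distributed over the actuators, and the sensor outputs are summed with weights. The next network shows that it cannot be dispensed with.

\begin{exam}\label{ex:15}
Take fifteen vertices $i,u_i,v_i$ for $i=1,\dots,5$, with indices read modulo $5$. The vertices $1,\dots,4$ have no in-neighbours, and
\begin{gather*}
\cN_5^-=\{1,2,3,4\},\qquad \cN_{u_i}^-=\{1,2,3,4,5\},\\
\cN_{v_i}^-=\{5,\,v_{i-1},\,u_i,\,u_{i-2}\}.
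\end{gather*}
Let $\cR=\{1,\dots,5\}$ and $\cC=\cV\setminus\{5\}$. There are $m=49$ modules. The nonconstant entries of $T_{\cC,\cR}$ form a $10\times5$ matrix $X$, with rows $X_{u_i}$ and $X_{v_i}$.
\end{exam}

\begin{thm}\label{thm:counter}
The network in Example~\ref{ex:15} is generically identifiable, but no $49$ real linear combinations of the entries of $T_{\cC,\cR}$ generate $\KK$. In particular, $\mu_{\rm g}=m+1$. Any disjoint union of copies of this network has $\mu_{\rm g}=\frac{50}{49}m$.
\end{thm}

\begin{proof}
Let $\cQ_i=\{v_i,v_{i-1},u_i,u_{i-2}\}$, and let $n_i(y)$ be the determinant of the four rows $X_w$, $w\in\cQ_i$, together with a fifth row $y$. The unmeasured row of $T_{\cV,\cR}$ is $z=(G_{51},\dots,G_{54},1)$. By \eqref{eq:row} for $j=v_i$, it satisfies $n_i(z)=0$ for all $i$.

\textit{Identifiability:} Set the modules on the edges $(v_{i-1},v_i)$ to zero, and choose the others so that
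\begin{equation}\label{eq:wit}
z=\mathbf1,\qquad X_{u_i}=e_i,\qquad X_{v_i}=\mathbf1+e_i+e_{i-2}.
\end{equation}
At this point, the rows indexed by $\cQ_i$ form a basis of the hyperplane $y_{i-1}=y_{i-3}$, and so do the rows indexed by $\cN_{v_i}^-$. These five hyperplanes meet in a line. Ranks can only drop under specialisation, so over $\KK$ the linear forms $n_i$ have rank four. Thus $z$ is their unique common zero with last coordinate $1$, and it is a rational function of $X$. Every $T_{\cN_j^-,\cR}$ has full row rank at \eqref{eq:wit}, hence over $\KK$. Now \eqref{eq:row} gives $\RR(X)=\KK$.

\textit{The relation among the entries:} The $50$ entries of $X$ have transcendence degree $49$. Their polynomial relations over $\CC$ are therefore the multiples of one irreducible polynomial $g$. Regard $X$ now as a matrix of variables, and let $f(X)$ be the determinant of the coefficient matrix of $n_1,\dots,n_5$. It is a relation because of the common zero $z$, so $g$ divides $f$.

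Each row of $X$ belongs to exactly two sets $\cQ_i$, and any two of these sets share exactly one row. Hence $f$ is a quadratic form in each row. Moreover, permutations of the five sets permute the ten rows transitively and preserve $f$ up to sign.

Let $x=X_{u_5}$ vary, and fix the other rows as in \eqref{eq:wit}. The forms $n_1,n_3,n_4$ do not involve $x$, and their common kernel is spanned by $\mathbf1$ and $e_4$. Thus $f$ is a nonzero multiple of $n_5(\mathbf1)n_2(e_4)-n_2(\mathbf1)n_5(e_4)$. The fixed rows in $n_5$ are $\mathbf1+e_5+e_3$, $\mathbf1+e_4+e_2$ and $e_3$. Those in $n_2$ are $\mathbf1+e_2+e_5$, $\mathbf1+e_1+e_4$ and $e_2$. It follows that
\begin{align*}
f={}&\gamma_1(x_2-x_4)(x_1-3x_3+x_5)\\
&+\gamma_2(x_1-x_4)(x_2-3x_1+x_5)
\end{align*}
with $\gamma_1\gamma_2\ne0$. The four linear forms are independent, so this quadratic form has rank four and is not a product of linear forms. Hence $f\neq0$, and no factor of $f$ has degree one in this row. By symmetry, \textit{$g$ has degree zero or two in each row}.

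\textit{Linear combinations:} The substitutions $X\mapsto DXA$, with $D$ invertible and diagonal and $A$ invertible, multiply $f$ by a scalar. Over $\CC$ they form a connected group, so they also multiply each irreducible factor of $f$ by a scalar. The set
\[
\mathcal W=\{W\in\CC^{10\times5}:\deg_s g(X+sW)\le1\}
\]
is therefore invariant under these substitutions, and it is closed. Suppose that $W\in\mathcal W$ has a nonzero row $w$. Letting the other diagonal entries of $D$ tend to zero and varying $A$, we see that $\mathcal W$ contains every matrix supported on row $w$. Then $g$ has degree at most one in that row, and so does not depend on it. Consequently, $\deg_sg(X+sW)\neq1$ for every $W$.

Now take $49$ linear combinations of the entries of $X$. We may assume that they are linearly independent, and complete them by a coordinate $s$ to a linear coordinate system. If $\deg_sg=0$, the combinations are algebraically dependent in $\KK$. Otherwise $\deg_sg\ge2$, and since $g$ is irreducible, $\KK$ has degree $\deg_sg$ over the field they generate. In neither case do they generate $\KK$.

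In a disjoint union, the entries of one copy involve only the modules of that copy. Hence all $50$ entries of each copy are needed.
\end{proof}

In this network, the $50$ entries satisfy a polynomial relation, yet none follows from the others by arithmetic operations. Dependence in the sense of \cite{cheng2023} is thus strictly stronger than algebraic dependence, even for generically identifiable networks.

\subsection{Identifiability of All Models}

We now require one pattern to identify every model in $\mathcal M$, beginning with $\cR=\cC=\cV$. Such a network is always identifiable, since $G=I-T^{-1}$. One might expect the diagonal entries of $T$ and the entries on the edges to be enough. The following lemma shows that they are not. Chordless cycles play a similar obstructing role in matrix completion \cite{grone1984}.

\begin{lem}\label{lem:hex}
There are distinct real $6\times6$ matrices $A$ and $A'$, supported on the pairs of consecutive vertices of a hexagon, with the following properties. All principal minors of $I-A$ and $I-A'$ are nonzero. The matrices $(I-A)^{-1}$ and $(I-A')^{-1}$ agree on the diagonal and on all pairs of consecutive vertices.
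\end{lem}

\begin{proof}
Let $S$ be the cyclic shift of order six, and let $A=\alpha S+\beta S^{-1}$, where
\[
\sigma:=\alpha+\beta=\sqrt{23/7},\qquad \alpha-\beta=\sqrt{1/21}.
\]
Then $\rho:=\alpha\beta=17/21$ and $\kappa:=1+\frac14\sigma^2+\frac34(\alpha-\beta)^2=13/7$. Each proper principal minor of $I-A$ is a product of the tridiagonal determinants
\[
1,\quad 1-\rho,\quad 1-2\rho,\quad 1-3\rho+\rho^2,\quad (1-\rho)(1-3\rho),
\]
which are nonzero. Also $\det(I-A)=(1-\sigma^2)(\kappa^2-\sigma^2)\ne0$.

Write $Z=(I-A)^{-1}=\sum_{k\bmod 6}z_kS^k$. Taking the trace of $(S+S^{-1})Z$ gives
\begin{align*}
6(z_1+z_{-1})&=\sum_{\omega^6=1}\frac{\omega+\bar\omega}{1-\alpha\omega-\beta\bar\omega}\\
&=\frac{4\sigma}{1-\sigma^2}+\frac{2-\sigma}{\kappa-\sigma}-\frac{2+\sigma}{\kappa+\sigma}\\
&=2\sigma\Big(\frac{2}{1-\sigma^2}+\frac{2-\kappa}{\kappa^2-\sigma^2}\Big)=0,
\end{align*}
because the last two fractions are $-7/8$ and $7/8$.

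Let $D=\mathrm{diag}(1,-1,1,-1,1,-1)$ and $A'=DA^\top D=-A^\top$. Then $A'\ne A$, and $I-A'$ has the same principal minors as $I-A$. Its inverse is $DZ^\top D=\sum_k(-1)^kz_{-k}S^k$, which agrees with $Z$ for $k=0,\pm1$.
\end{proof}

For an upper bound, Algorithm~\ref{alg} removes vertices of low degree and treats the remaining dense part as a whole. Degree splitting of this kind is standard in graph algorithms \cite{alon1997}. Degeneracy also governs the recovery of a sparse matrix from matrix-vector products \cite{musco2026}, where, unlike here, the data are linear in the unknowns.

\begin{algorithm}
\caption{Selection of Entries with Threshold $\tau\geq1$}
\label{alg}
\begin{algorithmic}[1]
\STATE $\cH\leftarrow\cV$
\WHILE{some $v\in\cH$ has at most $\tau$ neighbours in $\cH$}
\STATE $\cU\leftarrow\cN_v^-\cap\cH$, \ $\cY\leftarrow\cN_v^+\cap\cH$
\STATE Select $T_{\cN_v^-\cup\{v\},\,\cU}$ and $T_{\cY,\,\cN_v^+\cup\{v\}}$.
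\STATE Remove $v$ from $\cH$.
\ENDWHILE
\STATE Select $T_{\cH,\cH}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:43}
Let $\cR=\cC=\cV$, with $\mathcal M$ as in Assumption~\ref{as}.
\begin{enumerate}
\item Every network of degeneracy $d$ satisfies
\[
\mu\le\min\{4dm,\ 8m^{4/3}\}.
\]
\item For every prime $p$, there is a network with degeneracy $d=p+1$ and $m=6(p+1)(p^2+p+1)$ such that
\[
\mu\ge dm/54\ge m^{4/3}/100.
\]
The bound $\mu\ge dm/54$ also holds for disjoint unions of copies of this network.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Upper bound:} We claim that, throughout Algorithm~\ref{alg}, the selected entries determine every module with an endpoint outside $\cH$. When $v$ is processed, \eqref{eq:row} reads
\[
T_{v,\cU}=G_{v,\cU}T_{\cU,\cU}+G_{v,\cN_v^-\setminus\cU}\,T_{\cN_v^-\setminus\cU,\,\cU}.
\]
The last term is known and $T_{\cU,\cU}$ is invertible, so $G_{v,\cU}$ is determined. The identity $T-I=TG$ determines $G_{\cY,v}$ in the same way. This proves the claim. At termination, with $\bar\cH=\cV\setminus\cH$,
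\[
(T_{\cH,\cH})^{-1}=I-G_{\cH,\cH}-G_{\cH,\bar\cH}(I-G_{\bar\cH,\bar\cH})^{-1}G_{\bar\cH,\cH},
\]
which determines the remaining block $G_{\cH,\cH}$.

Processing $v$ selects at most $2\tau(|\cN_v^-|+|\cN_v^+|)$ entries, giving at most $4\tau m$ in total. Each vertex of the final set $\cH$ has more than $\tau$ neighbours, so $|\cH|\le2m/\tau$. For $\tau=d$ the final set is empty. For $\tau=m^{1/3}$ the total is at most $4\tau m+4m^2/\tau^2=8m^{4/3}$.

\textit{Lower bound:} Let $n=p^2+p+1$. As a base graph, take the $n$ points and $n$ lines of the projective plane of order $p$, and join each incident pair in both directions. For each directed base edge $(i,j)$, add a new vertex $x$ and the edges $(i,x)$ and $(x,j)$. The resulting network has $m=6n(p+1)$ and degeneracy $p+1$.

The new vertices let us imitate zero modules by cancellation. Let $A$ be a real matrix supported on the base edges, possibly with zeros, such that all principal minors of $I-A$ are nonzero. Define a constant model by
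\[
G_{xi}=G_{jx}=\varepsilon,\qquad G_{ji}=A_{ji}-\varepsilon^2 .
\]
As $\varepsilon\to0$, the matrix $I-G$ tends to $\mathrm{diag}(I-A,I)$. Hence $G\in\mathcal M$ for all small $\varepsilon>0$. With $Z=(I-A)^{-1}$, block inversion gives
\[
T=\begin{bmatrix}Z&ZB_1\\B_2Z&I+B_2ZB_1\end{bmatrix},
\]
where $B_1$ and $B_2$ contain the modules leaving and entering the new vertices. Each column of $B_1$ and each row of $B_2$ has exactly one nonzero element. Thus, for fixed $\varepsilon$, each entry of $T$ depends on $A$ only through one fixed entry of $Z$. A pattern $\cP$ therefore involves at most $|\cP|$ entries of $Z$.

Each non-collinear triple of points gives a hexagon in the base graph, so there are $n(n-1)p^2/6$ hexagons. Place the two matrices of Lemma~\ref{lem:hex} on one hexagon, with zeros elsewhere, and use the same small $\varepsilon$ for both. This gives two distinct models whose matrices $Z$ differ only at pairs of distinct nonconsecutive vertices of that hexagon. An identifying pattern must involve such a pair for every hexagon.

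Two points lie on $p^2$ hexagons, and so do two lines. A point and a line not through it lie on $\binom{p+1}2\le p^2$ hexagons. Hence
\[
\mu\ge\frac{n(n-1)}6=\frac{pm}{36}\ge\frac{dm}{54}.
\]
Since $m\le6d^3$, we have $dm/54\ge m^{4/3}/100$. Taking $k$ disjoint copies multiplies both $m$ and the number of hexagons by $k$.
\end{proof}

\begin{rem}
The lower bound needs direct feedthrough. If $G\neq G'$ are both strictly proper, the identity $T'-T=T'(G'-G)T$ shows that $T'-T$ and $G'-G$ have the same leading term in $q^{-1}$. The $m$ entries on the edges then distinguish the two models.
\end{rem}

With partial excitation the exponent rises to two, and strict properness no longer helps.

\begin{thm}\label{thm:square}
Every identifiable network satisfies $\mu\le m^2$. For every $K\ge2$, there is an identifiable acyclic network with $\cC=\cV$, $|\cR|=K$ and $m=8K-2$ such that
\[
\mu_{\rm g}=m\qquad\text{and}\qquad\mu\ge m^2/16 .
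\]
The lower bound remains valid if all modules are required to be strictly proper.
\end{thm}

\begin{proof}
If $T_{ji}$ depends on the modules, then $i$ is the tail of an edge and $j$ is the head of an edge. There are at most $m^2$ such entries.

For the lower bound, take excited vertices $r_1,\dots,r_K$ and further vertices $x_1,\dots,x_K$, $h$ and $y_1,\dots,y_{4K}$. The edges are
\begin{align*}
&(r_k,x_k),\ (x_k,h), && 1\le k\le K,\\
&(r_{k+1},x_k),\ (x_k,x_K), && 1\le k<K,\\
&(h,y_l), && 1\le l\le4K.
\end{align*}

We check that $T_{\cN_j^-,\cR}$ has full row rank for every model. For $j=x_k$ with $k<K$, its rows are distinct unit vectors. For $j=x_K$, the rows $x_1,\dots,x_{K-1},r_K$ form a bidiagonal matrix with nonzero diagonal. Replacing row $r_K$ by row $x_K$ preserves invertibility because $G_{x_Kr_K}\ne0$, which settles $j=h$. Then $T_{h,\cR}$ is a nontrivial combination of independent rows, which settles $j=y_l$. By \eqref{eq:row}, the network is identifiable in both senses, and Theorem~\ref{thm:full} gives $\mu_{\rm g}=m$.

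Fix $t\in\{1,\dots,K\}$. Put $G_{x_kr_k}=1$ for all $k$ and $G_{hx_K}=1$. For $k<K$, put
\[
G_{x_kr_{k+1}}=-1,\quad G_{x_Kx_k}=2,\quad
G_{hx_k}=\begin{cases}-2,&k<t,\\-1,&k\ge t.\end{cases}
\]
Then $T_{hx_k}$ is $0$ for $k<t$ and $1$ for $k\ge t$. Since $T_{hr_1}=T_{hx_1}$ and $T_{hr_k}=T_{hx_k}-T_{hx_{k-1}}$ for $k>1$, we obtain $T_{h,\cR}=e_t$. Changing $G_{y_lh}$ now changes only the entry $T_{y_lr_t}$ of $T_{\cV,\cR}$. Every identifying pattern therefore contains all $4K^2\ge m^2/16$ pairs $(r_t,y_l)$.

To make these models strictly proper, take a topological numbering $\ell$ of the vertices and multiply each $G_{ji}$ by $q^{\ell(i)-\ell(j)}$. This multiplies $T_{ji}$ by the same factor, so the argument is unchanged.
\end{proof}

The $4K^2$ indispensable entries form a matrix of rank one. All but $5K-1$ of them are thus dependent in the sense of \cite{cheng2023}, and yet discarding any one of them destroys identifiability at some model.

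\subsection{Identifying Patterns of Circular Networks}

Consider the cycle $1\to2\to\dots\to L\to1$. Given a pattern $\cP$, form a graph $\Gamma$ on $\cV$ with an arc from $i$ to $j$ for each $(i,j)\in\cP$, allowing self-loops. Label this arc by $(1,0)$ if $i\le j$, and by $(1,1)$ if $i>j$. A closed walk may use arcs in either direction. Its label is the sum of the arc labels, with a minus sign for arcs traversed backwards. Let $\Lambda\subseteq\mathbb Z^2$ be the group generated by the labels of closed walks.

\begin{thm}\label{thm:circle}
A pattern of a circular network is identifying if and only if $\Gamma$ is connected, directions being ignored, and one of the following holds.
\begin{enumerate}
\item $\Lambda$ has rank two.
\item $\Lambda$ is generated by $(k,0)$, $(0,k)$ or $(k,k)$ with $k$ odd and positive.
\end{enumerate}
It is generically identifying if and only if the same conditions hold with $k=1$.
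\end{thm}

\begin{proof}
Let $\phi$ be the product of all modules, and let $x_j$ be the product along the path from $1$ to $j$, with $x_1=1$. The modules correspond bijectively and rationally to $(\phi,x_2,\dots,x_L)$, and
\begin{equation}\label{eq:loop}
T_{ji}=\frac{x_j}{x_i}\cdot\begin{cases}1/(1-\phi),&i\le j,\\ \phi/(1-\phi),&i>j.\end{cases}
\end{equation}
If $\Gamma$ is disconnected, doubling all $x_j$ on a component that does not contain vertex $1$ preserves $T_\cP$. So assume that $\Gamma$ is connected. Then $\phi$ and the entries on a spanning tree determine all $x_j$, and it remains to decide whether $\phi$ is determined.

Multiplying and dividing entries along a closed walk with label $(\alpha,\beta)$ gives
\[
\psi_{\alpha,\beta}(\phi)=\phi^\beta(1-\phi)^{-\alpha}.
\]
Hence $T_\cP$ determines $\psi_\lambda(\phi)$ for all $\lambda\in\Lambda$. Conversely, suppose that all these functions agree at two constants $\phi,\phi'\notin\{0,1\}$. Given a constant model with loop gain $\phi$, solving \eqref{eq:loop} along a spanning tree gives one with loop gain $\phi'$ and the same $T_\cP$. Real models of this kind belong to $\mathcal M$. In particular, neither property holds if $\Lambda=\{0\}$.

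\textit{Rank two:} The group $\Lambda$ contains $(N,0)$ and $(0,N)$ for some $N\ge1$. Two models with the same $T_\cP$ then satisfy $\phi'=\zeta\phi$ and $1-\phi'=\eta(1-\phi)$, with $\zeta^N=\eta^N=1$. Thus
\[
(\eta-\zeta)\phi=\eta-1.
\]
For all but finitely many complex $\phi$, this forces $\zeta=\eta=1$. Over $\RR(q)$ we have $\zeta,\eta\in\{1,-1\}$, and the equation excludes $\zeta=\eta=-1$. In both settings, $\phi'=\phi$.

\textit{Rank one:} Let $(\alpha,\beta)$ generate $\Lambda$. If $\alpha\beta(\alpha-\beta)\ne0$, the logarithmic derivative of $\psi_{\alpha,\beta}$ has a simple zero at $\beta/(\beta-\alpha)\notin\{0,1\}$. The function then has a real local extremum and degree greater than one, so neither property holds. Otherwise the generator is $(k,0)$, $(0,k)$ or $(k,k)$ up to sign, with $k\geq1$, and $\psi_{\alpha,\beta}$ is the $k$-th power of a real M\"obius function. It has degree one exactly when $k=1$. For odd $k$ it is injective on $\RR(q)\setminus\{0,1\}$, and for even $k$ it is not injective on the real constants.
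\end{proof}

The ambiguous pattern of Example~\ref{ex:two} has $\Lambda=\mathbb Z(2,1)$. The theorem also shows that loops never need more entries than modules.

\begin{coro}
Every identifiable circular network has $\mu=\mu_{\rm g}=L$.
\end{coro}

\begin{proof}
By \cite{cheng2023,mapurunga2022}, such a network has $\cR\cup\cC=\cV$, and either $\cR\cap\cC\neq\emptyset$ or, after a cyclic renumbering, there are $i_1<j_1<i_2<j_2$ with $i_1,i_2\in\cR$ and $j_1,j_2\in\cC$. The graph of the pattern $\cR\times\cC$ is connected. In the first case it has a self-loop with label $(1,0)$, and in the second it has a closed walk of length four with label $(0,1)$. Extend this cycle to a connected spanning subgraph with $L$ arcs, and apply Theorem~\ref{thm:circle}.
\end{proof}

\section{Conclusion}
\label{sec:con}

We have studied how many entries of the transfer matrix are needed to identify a dynamic network. Generically, the counting bound $m$ is attained under full measurement or full excitation, and one additional weighted experiment suffices in general. For identifiability of all models in $\mathcal M$, the worst case has order $m^{4/3}$ with full excitation and measurement, and order $m^2$ with partial excitation. One gap remains. With partial excitation and measurement, and with individual entries only, we have not determined the worst case of $\mu_{\rm g}$. Our bounds are $\frac{50}{49}m$ and $m(1+\log_2L)$, and we leave open whether $\mu_{\rm g}=O(m)$.

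\end{document}
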